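# Quantum Steering That Interventions Cannot Detect

Claude

*Autonomous unpublished manuscript*

**Abstract.** In instrumental steering, a hidden-state model may use Alice's outcome to prepare Bob's system, and the experimenter may intervene on that outcome. Poderini et al. found an example in which interventions recover the full noise tolerance of ordinary steering. We determine how far this extends, for single copies of finite-dimensional bipartite states. With all measurements allowed, the critical visibility with interventions is within a factor of two of that for ordinary steering with *two-outcome* measurements. Steering that needs more outcomes can be lost entirely. For every $\varepsilon>0$ we construct, probabilistically and in very large dimension, a state that passes an ordinary steering test with probability at least $1-\varepsilon$, against at most $\varepsilon$ for local hidden states. Yet all its observational and interventional data, for arbitrary POVMs, have an exact classical model. These states also make the gap between two-outcome and general steering unbounded. Finally, two settings give a violation without any intervention, and a pure state allows this exactly when its nonzero Schmidt coefficients are not all equal.

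## I. Introduction

A steering experiment certifies entanglement between an untrusted party, Alice, and a trusted party, Bob, by ruling out local hidden state (LHS) models [1]. If Alice's outcome can reach Bob's system, a larger class of explanations must be excluded. These are the instrumental causal models with a quantum final node. Nery et al. [2] showed that three measurement settings suffice to rule them out, at the price of a lower tolerance to noise.

Poderini et al. [3] added interventions to this scenario, so that Bob's state is also recorded when Alice's outcome is forced to a chosen value. They reported two gains. First, a violation appears with two settings, where none had been found from observations alone. Second, in the three-setting example of Ref. [2], the critical visibility drops, within numerical precision, to that of ordinary steering.

The second finding suggests that interventions might always recover most of what is lost to outcome communication. Two earlier results point the same way. In the Bell setting, Vieira et al. [4] proved that communicating a binary outcome is useless once a deterministic measurement is included. They left the case of more outcomes open for states. Nguyen and Gühne [5] proved that more outcomes can reveal more steering, but the gains they found are small. For two-qutrit Werner states, for instance, the threshold moves from $0.734$ to $2/3$.

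Here we show that no such recovery holds in general. Our main result, Proposition 3, gives states whose assemblages are almost perfectly distinguishable from all LHS assemblages, and which have an exact classical instrumental model for all POVMs on one copy, with interventions included. For a fixed list of measurements such a separation is trivial, since Alice's outcome could contain her setting. The difficulty is to cover every measurement, including all relabelings and coarse-grainings. The same states are unsteerable by two-outcome measurements. To our knowledge, no unbounded gap between two-outcome and general steering of a state was known.

Section II fixes the notation. Section III relates interventions to two-outcome steering and gives a small example of steering that they miss. Section IV contains the main construction. Section V settles the two-setting question of Ref. [3], and Sec. VI lists what remains open.

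## II. Instrumental steering and interventions

All Hilbert spaces have finite dimension, and all families of settings and outcomes are finite. We write $\pi_D=\mathbb 1/D$ for the maximally mixed state in dimension $D$. For a bipartite state $\rho$ and an effect $M$ of Alice, let
$$\sigma(M)=\mathrm{tr}_A[(M\otimes \mathbb 1)\rho],\qquad p(M)=\mathrm{tr}\,\sigma(M).$$
Alice measures a POVM $\{M_{a|x}\}_a$, and Bob's system undergoes a channel $\mathcal E_a$. The *extended assemblage* of Ref. [3] consists of
$$\sigma_{a|x}=\mathcal E_a(\sigma(M_{a|x})),\qquad \sigma_{\mathrm{do}(a)}=\mathcal E_a(\rho_B).$$

In a classical model, a hidden variable independent of $x$ specifies a state $\varrho_a$ for each outcome label $a$. Alice produces a response $A_x$ from the hidden variable and private randomness, so that
$$\sigma_{a|x}=\mathbb E[\varrho_a;A_x=a],\qquad \sigma_{\mathrm{do}(a)}=\mathbb E[\varrho_a].\tag{1}$$
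Here $\mathbb E[\,\cdot\,;F]$ is the expectation restricted to the event $F$. A continuous hidden variable can be made finite by averaging over each value of the tuple $(A_x)_x$. An LHS model is the special case in which $\varrho_a$ does not depend on $a$.

We call $\rho$ *instrumentally classical* if all its extended assemblages have the form (1). It suffices to check identity channels, because $\mathcal E_a$ can then be applied to $\varrho_a$.

Let $\rho_v=v\rho+(1-v)\rho_A\otimes\rho_B$. We define three critical visibilities as suprema over $v\in[0,1]$:

- $v_S(\rho)$, for $\rho_v$ having an LHS model for every family of POVMs;
- $v_2(\rho)$, for $\rho_v$ having an LHS model for every family of two-outcome POVMs;
- $v_I(\rho)$, for $\rho_v$ being instrumentally classical.

Each property persists when $v$ is lowered, and clearly $v_S\le v_I$. We use three standard tools.

*Capacity* [5]. For a distribution $\nu$ of states with mean $\bar\varrho$, let
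$$Z(\nu)=\{\mathbb E[g(\varrho)\varrho]:0\le g\le1\}.$$
This set is compact and convex, contains $0$, and is invariant under $X\mapsto\bar\varrho-X$. By separation, $X\in Z(\nu)$ if and only if
$$\mathrm{tr}[WX]\le\mathbb E\,(\mathrm{tr}[W\varrho])_+\quad\text{for all Hermitian }W.\tag{2}$$

*Selection.* Let $z_a$ be random bits, and let the numbers $w(a,z)\ge0$ sum to one. We ask for a response $A$, depending only on the bits and private randomness, with $\Pr(A=a,z_a=z)=w(a,z)$. It exists if and only if, for all sets $T_a\subseteq\{0,1\}$,
$$\sum_a\sum_{z\in T_a}w(a,z)\le\Pr(z_a\in T_a\text{ for some }a).\tag{3}$$
This weighted form of Hall's theorem is known in auction theory as Border's condition [6]. It also characterizes the classical instrumental model [7, Theorem 1].

*Caps.* Let $\psi$ be a Haar-random pure state on $\mathbb C^D$, identified with its projector, and let $e$ be a unit vector. The cap $F=\{|\langle e|\psi\rangle|^2\ge z\}$ satisfies
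$$\Pr(F)=(1-z)^{D-1},\qquad \mathbb E[\psi\mid F]=z|e\rangle\langle e|+(1-z)\pi_D.\tag{4}$$
Both identities follow from the $\mathrm{Beta}(1,D-1)$ law of the squared overlap. Caps underlie the usual models for isotropic states [5,8].

## III. Interventions and two-outcome steering

The advantage of an instrumental model is that different labels can hold independent states. The next lemma turns this into a simulation. It does not require the operators $X_a$ to sum to $\bar\varrho$.

**Lemma 1.** *Let $X_a\in Z(\nu)$ have traces $p_a$ summing to one, and let the states $\varrho_a$ be independent with law $\nu$. Then some response $A$ satisfies $\mathbb E[\varrho_a;A=a]=(X_a+p_a\bar\varrho)/2$ for every $a$.*

*Proof.* Write $X_a=\mathbb E[g_a(\varrho)\varrho]$, and let $z_a=1$ with probability $g_a(\varrho_a)$. These bits are independent, with means $p_a$. Take
$$w(a,z)=\Pr(z_a=z)\,(z+p_a)/2 .$$
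With $t_a=\Pr(z_a\in T_a)$, condition (3) follows from
$$\tfrac12\sum_a\big[\min(p_a,t_a)+p_at_a\big]\le1-\prod_a(1-t_a).$$
Both sides are affine in each $t_a$ on $[0,p_a]$ and on $[p_a,1]$, so it suffices to check $t_a\in\{0,p_a,1\}$. If some $t_a=1$, the inequality is clear. Otherwise $t_a=p_a$ on a set $S$ and $t_a=0$ elsewhere. With $s=\sum_Sp_a\le1$, Bonferroni's inequality gives
$$1-\prod_S(1-p_a)\ge s-\tfrac12\Big(s^2-\sum_Sp_a^2\Big)\ge\tfrac12\Big(s+\sum_Sp_a^2\Big).$$
Thus the response exists. Given $z_a$, it is independent of $\varrho_a$. Therefore $\mathbb E[\varrho_a;A=a]=\mathbb E[\varrho_a(z_a+p_a)]/2$, as required. ∎

**Proposition 1.** *For two-outcome measurements and identity channels, the extended assemblage is classical if and only if $\{\sigma_{a|x}\}$ has an LHS model. Moreover, every state satisfies*
$$\tfrac12v_2(\rho)\le v_I(\rho)\le v_2(\rho).$$

*Proof.* An LHS model is a classical model. Conversely, for two outcomes Eq. (1) gives
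$$\sigma_{1|x}=\sigma_{\mathrm{do}(0)}-\sigma_{0|x}=\mathbb E[\varrho_0;A_x=1],$$
so $\varrho_0$ alone is a local hidden state. This is the argument of Ref. [4], with the intervention in place of a deterministic measurement. It implies $v_I\le v_2$.

Now take $v<v_2$ and any family of POVMs on $\rho_v$. An LHS model for the measurements $\{M_{a|x},\mathbb 1-M_{a|x}\}$ gives a distribution $\nu$ with mean $\rho_B$ whose capacity contains every $\sigma_{a|x}$. Applying Lemma 1 for each $x$ gives a classical model for $\rho_{v/2}$. ∎

The numerical coincidence in Ref. [3] is therefore exact, and it holds because the outcomes there are binary.

Loss on Bob's side drives $v_I$ to the upper end of this range. Let
$$\rho^\eta=\eta\rho+(1-\eta)\rho_A\otimes|\emptyset\rangle\langle\emptyset|,$$
where $|\emptyset\rangle$ is an additional orthogonal level. For $\eta>0$, loss changes neither $v_S$ nor $v_2$, since Bob can filter it out.

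**Proposition 2.** *Let Alice's dimension be $d$, and suppose that $\rho$ has an LHS model for every family of two-outcome POVMs. Then $(\rho_v)^\eta$ is instrumentally classical whenever $\eta\le(1-v)/(2d^2+2)$. Consequently, for every state, $v_I(\rho^\eta)\to v_2(\rho)$ as $\eta\to0^+$.*

The proof is in Appendix A. As an example, the two-qutrit Werner state is steerable above visibility $2/3$ [1]. It is unsteerable by two-outcome measurements up to $4(1-\sqrt{2/3})>0.734$ [5]. Visibility $0.7$ and $\eta=1/500$ thus give a steerable, instrumentally classical state on $\mathbb C^3\otimes\mathbb C^4$.

## IV. Near-perfect steering with a classical instrumental model

The preceding example is weakly steerable and mostly vacuum. We now make the separation as large as possible.

**Proposition 3.** *For every $\varepsilon\in(0,1/2)$ there is a finite-dimensional bipartite state $\Omega$, with $\Omega_A$ maximally mixed, that has both of the following properties.*

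*(a) $\Omega$ is instrumentally classical.*

*(b) There are $l$ rank-one projective measurements of Alice, and projectors $P_{a|x}$ of Bob, such that the score*
$$\frac1l\sum_{x,a}\mathrm{tr}[P_{a|x}\sigma_{a|x}]$$
*is at least $1-\varepsilon$ for $\Omega$ and at most $\varepsilon$ for every LHS assemblage.*

*In particular, $v_I(\Omega)=v_2(\Omega)=1$ while $v_S(\Omega)\le\varepsilon/(1-\varepsilon)$.*

We first build a strongly steerable state with an approximate classical model. We then embed it in many nearly orthogonal ways into a larger space, where a little white noise absorbs the error exactly.

### A. An approximate model

Fix an odd prime $q$ and $\xi\in(0,1/2)$. Let $\Phi$ be the standard maximally entangled state on $\mathbb C^q\otimes\mathbb C^q$, and put $\Phi_\xi=(1-\xi)\Phi+\xi\pi_{q^2}$.

Let $k=(k_1,\dots,k_n)$ be a list of independent keys, each uniform among the $q^2$ Weyl operators, and let $j$ be uniform in $\{1,\dots,n\}$. Define
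$$\rho=\mathbb E_{j,k}\ |j\rangle\langle j|\otimes(\mathbb 1\otimes k_j)\Phi_\xi(\mathbb 1\otimes k_j^\dagger)\otimes|k\rangle\langle k| .\tag{5}$$
Alice holds $j$ and the first qudit. Bob holds the second qudit and $k$. This is a quantum one-time pad [9] in which Bob has all the keys and Alice knows which one was used. Both marginals are maximally mixed, and Bob's dimension is $r=q^{2n+1}$.

For an effect $M$ with diagonal blocks $M_j$, we have $\sigma(M)=\mathbb E_k\,\sigma_k(M)\otimes|k\rangle\langle k|$, where
$$\sigma_k(M)=\frac1n\sum_jk_js_jk_j^\dagger,\qquad s_j=\frac{(1-\xi)M_j^T+\xi(\mathrm{tr}M_j)\pi_q}{q}.$$
For every $k$, this operator equals $p(M)[(1-\xi)\tau+\xi\pi_q]$ for some state $\tau$. Hence $\sigma(M)\ge\xi p(M)\pi_r$. Applying Eq. (4) to the eigenvectors of $\tau$ gives a function $G_M$ with
$$\sigma_k(M)=\mathbb E_\psi[G_M(k,\psi)\psi],\qquad0\le G_M\le Cp(M),\qquad C=\xi^{1-q}.\tag{6}$$
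In particular, $\mathbb E_\psi G_M(k,\psi)=p(M)$.

The terms $k_js_jk_j^\dagger$ are independent. They have means $(\mathrm{tr}\,s_j)\pi_q$ and Hilbert–Schmidt norm at most one. Therefore
$$\mathbb E_k\|\sigma_k(M)-p(M)\pi_q\|_2^2\le1/n.\tag{7}$$

As hidden variable we take $k$ together with an independent Haar state $\psi_a$ for each label. We set $\varrho_a=\psi_a\otimes|k\rangle\langle k|$, so that $\mathbb E\varrho_a=\pi_r$. Unlikely outcomes will be simulated through (6). Likely outcomes reveal almost nothing for typical keys, by (7).

Let $\mathcal T$ be the set of states $\tau\ge(\xi/2)\pi_r$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is an $n$ such that both statements below hold for every POVM $\{M_a\}$. Here $p_a=p(M_a)$, and $\tau_a,\tau_a'$ denote elements of $\mathcal T$.*

*(i) There is a response $A$, which may take a failure value $\perp$, such that for all $a$*
$$\mathbb E[\varrho_a;A=a]=\sigma(M_a)-\delta p_a\tau_a\tag{8}$$
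*and $\mathbb E[\varrho_a;A=\perp]=\delta\tau'_a$.*

*(ii) For any label $o$, there is a response $A$ that never fails, satisfies (8) for all $a\ne o$, and has*
$$\mathbb E[\varrho_o;A=o]=\sigma(M_o)+\delta(1-p_o)\tau_o .$$

*Proof.* Let $S$ consist of all labels in (i), and of all labels except $o$ in (ii). Put $M=\sum_{a\in S}M_a$. We first construct a response $A\in S\cup\{\perp\}$ such that, for $a\in S$,
$$\mathbb E[\varrho_a;A=a]\le\sigma(M_a),\qquad\Pr(A=a)\ge(1-\delta/2)p_a,\tag{9}$$
and such that in (ii) also
$$\mathbb E[\varrho_o;A\ne\perp]\le\sigma(M).\tag{10}$$
Set $\kappa=\delta/6$ and $\theta=\kappa^3/(4C^2)$. Any probability not assigned below goes to $\perp$.

Suppose first that $p(M)<\theta$, which can occur only in (ii). If $p(M)=0$, always output $\perp$. Otherwise output $a\in S$ with probability
$$G_{M_a}(k,\psi_a)\,G_M(k,\psi_o)/p(M).$$
These probabilities sum to at most $C^2\theta\le1$. By independence and (6), the operator inequalities in (9) and (10) hold with equality, and $\Pr(A=a)=p_a$.

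Suppose now that $p(M)\ge\theta$. Call an effect *heavy* if its probability is at least $\theta$. Call $k$ *good* if $\sigma_k(M')\ge(1-\kappa)p(M')\pi_q$ for every heavy $M'$ among $M$ and the $M_a$. There are at most $1+1/\theta$ such effects, so (7) gives
$$\Pr(k\text{ is not good})\le\frac{(1+1/\theta)q^2}{n\kappa^2\theta^2}.$$
Choose $n$, independently of the POVM, so that this is at most $\kappa$.

Let $H_a=p_a$ if $M_a$ is heavy, and $H_a=G_{M_a}(k,\psi_a)$ otherwise. If $k$ is good and $\sum_SH_a\le1+\kappa$, output $a$ with probability $(1-\kappa)H_a$.

The operator inequality in (9) follows from goodness for heavy effects and from (6) for the others. For (10), note that $\psi_o$ is independent of $(k,A)$. Moreover, $\Pr(A\neq\perp\mid k)$ is at most $(1-\kappa)p(M)$ for good $k$ and vanishes otherwise. So (10) also follows from goodness.

To bound $\Pr(A=a)$, condition on $k$ and $\psi_a$. We have $H_a\le p_a+C\theta\le p_a+\kappa/2$. The sum of the other $H_b$ has mean at most $1-p_a$ and variance at most $C\theta$. By Chebyshev's inequality, the total exceeds $1+\kappa$ with probability at most $4C\theta/\kappa^2\le\kappa$. Hence
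$$\Pr(A=a)\ge(1-\kappa)^3p_a\ge(1-\delta/2)p_a .$$
This establishes (9) and (10) in both cases.

Finally, keep an output $a$ with probability $(1-\delta)p_a/\Pr(A=a)$, which is at most $1-\delta/2$, and otherwise replace it by $\perp$. The difference $\sigma(M_a)-\mathbb E[\varrho_a;A=a]$ now has trace $\delta p_a$ and is at least $(\delta/2)\sigma(M_a)$. This gives (8) with $\tau_a\in\mathcal T$.

In (i), failure has total probability $\delta$, and probability at least $\delta/2$ given any value of the hidden variable. Hence $\tau_a'\ge\pi_r/2$.

In (ii), the difference $\sigma(M)-\mathbb E[\varrho_o;A\ne\perp]$ has trace $\delta(1-p_o)$ and is at least $(\delta/2)\sigma(M)$. Renaming $\perp$ as $o$ and using $\sigma(M_o)=\pi_r-\sigma(M)$ completes the proof. ∎

### B. Absorbing the error

The error in Lemma 2 is small in trace, but it is not small on every value of Bob's classical register. The next lemma provides hidden states that can supply such errors. Let $Z_D$ denote the capacity of the Haar distribution on $\mathbb C^D$, and let $\mathbb E_J$ denote the uniform average over $J\in\{1,\dots,N\}$.

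**Lemma 3.** *Fix $r$, $\xi$ and $\gamma\in(0,1/16)$. There are integers $m,D,N$ and isometries $V_1,\dots,V_N:\mathbb C^r\otimes\mathbb C^m\to\mathbb C^D$ with the following properties, where $\mathcal V_J(\tau)=V_J(\tau\otimes\pi_m)V_J^\dagger$.*

*(a) $\|V_J^\dagger V_{J'}\|\le8\sqrt\gamma$ for $J\ne J'$.*

*(b) For all $\tau_J\in\mathcal T$, all $c_J\in[0,2]$ with $\mathbb E_Jc_J\le3/4$, and all $\gamma'\in[0,\gamma]$,*
$$\mathbb E_J\,c_J\big[\gamma'\mathcal V_J(\tau_J)+(1-\gamma')\pi_D\big]\in Z_D.\tag{11}$$

*Proof.* The set $\mathcal T$ is a compact set of full-rank states. It therefore lies in the convex hull of finitely many states $\omega_1,\dots,\omega_K$. We will choose $m$ as a function of $K$ only. We then take $N=\lceil(1-2\gamma)^{-3D}\rceil$ independent Haar isometries and let $D\to\infty$.

*Proof of (a).* Fix a $1/4$-net of the unit sphere of $\mathbb C^{rm}$ with at most $9^{2rm}$ points. The norm $\|V_J^\dagger V_{J'}\|$ is at most twice the largest modulus of a matrix element between net points. By (4), property (a) fails with probability at most
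$$N^29^{4rm}(1-16\gamma)^{D-1}.$$
This tends to zero because $(1-2\gamma)^6\ge1-12\gamma>1-16\gamma$.

*Reduction of (b).* By convexity it suffices to treat $\gamma'=\gamma$. For a traceless Hermitian $W_0$ and a Haar state $\psi$, put
$$Y=\mathrm{tr}[W_0\psi],\qquad \varphi(s)=\mathbb E(Y-s)_+,\qquad Y_{J,u}=\mathrm{tr}[W_0\mathcal V_J(\omega_u)].$$
We will show that, with probability tending to one,
$$\mathbb E_J(\gamma Y_{J,u}-s)_+\le\frac{\varphi(s)}{8K}\quad\text{for all }W_0,\ u\text{ and }s\ge0.\tag{12}$$

Assume this. Let $X$ be the operator in (11), and write $W=W_0-s\mathbb 1$. For $s\ge0$,
$$\mathrm{tr}[WX]\le2\sum_u\mathbb E_J(\gamma Y_{J,u}-s)_+\le\varphi(s)/4 .$$
For $s<0$, the bound at $s=0$ gives $\mathrm{tr}[WX]\le\varphi(0)/4+3|s|/4$. This is at most $\varphi(s)$, since $\varphi(s)\ge\max\{\varphi(0),|s|\}$. Thus (2) holds and $X\in Z_D$.

*The bound (12) in expectation.* We may assume $W_0\neq0$. In the eigenbasis of $W_0$, the squared amplitudes of $\psi$ are uniform on a simplex. Marginals of log-concave functions are log-concave [10]. So $Y$ has a log-concave density, and $\varphi$ is log-concave. In particular,
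$$\varphi(2s)\le\varphi(s)^2/\varphi(0).$$
Every real log-concave random variable also satisfies $(\mathbb EY^2)^{1/2}\le c_0\mathbb E|Y|$, with an absolute constant $c_0$ [11]. Here $\mathbb E|Y|=2\varphi(0)$, because $\mathbb EY=0$.

Diagonalizing $\omega_u\otimes\pi_m$ writes $Y_{J,u}$ as a convex combination, with weights at most $1/m$, of diagonal entries of $W_0$ in a Haar-random basis. Each entry is distributed as $Y$. By Jensen's inequality and $\gamma\le1/2$,
$$\mathbb E_{V_J}(\gamma Y_{J,u}-s)_+\le\mathbb E(Y/2-s)_+\le\varphi(s)^2/\varphi(0).$$
The $D$ diagonal entries are exchangeable and sum to zero, so their covariances are nonpositive. Hence $\mathbb EY_{J,u}^2\le\mathbb EY^2/m$, and
$$\mathbb E_{V_J}(\gamma Y_{J,u}-s)_+\le2c_0\varphi(0)/\sqrt m .$$
Choose $m\ge4c_0^2(16K)^4$. The geometric mean of the last two bounds gives
$$\mathbb E_{V_J}(\gamma Y_{J,u}-s)_+\le\varphi(s)/(16K).\tag{13}$$

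*Passing to the sample.* By homogeneity, take the largest eigenvalue of $W_0$ to be $1$, so that $\|W_0\|\le D-1$. For $s\ge\gamma$ the left side of (12) vanishes. For $0\le s\le\gamma$, apply (4) with $z=2\gamma$ around a top eigenvector of $W_0$. This gives
$$\varphi(s)\ge\gamma(1-2\gamma)^{D}.\tag{14}$$

Put $\zeta=\gamma(1-2\gamma)^D/(48K)$. The remaining pairs $(W_0,s)$ have a $\zeta$-net, for the norm $\|W_0\|+|s|$, with at most $(1+2D/\zeta)^{D^2}$ points. The function $(\gamma Y_{J,u}-s)_+$ takes values in $[0,1]$ and is $1$-Lipschitz in $(W_0,s)$. By Hoeffding's inequality, all sample means exceed their expectations by at most $3\zeta$, except with probability
$$K(1+2D/\zeta)^{D^2}e^{-2N\zeta^2}.$$
This tends to zero, since $N\zeta^2$ grows exponentially in $D$. By (14), $3\zeta\le\varphi(s)/(16K)$. Together with (13), this proves (12). ∎

### C. Proof of Proposition 3

Choose an odd prime $q$ with $(1+\sqrt q)/(q+1)\le\varepsilon$, and set
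$$\xi=\frac\varepsilon2,\qquad\gamma=\frac1{64q},\qquad\beta=\frac\gamma4,\qquad\delta=\frac{\beta\xi}{1-\xi}.$$
Take $n$ from Lemma 2, and then take the isometries from Lemma 3. With $\rho$ as in (5), define
$$\Omega=(1-\xi)\,\mathbb E_J\,|J\rangle\langle J|\otimes(\mathrm{id}\otimes\mathcal V_J)(\rho)+\xi\,\pi_{Nnq}\otimes\pi_D,\tag{15}$$
where Alice holds $J$.

*The steering test.* We adapt the test based on mutually unbiased bases [12]. Let $\{|i_x\rangle\}_i$, for $x=0,\dots,q$, be the standard mutually unbiased bases of $\mathbb C^q$. Weyl operators permute each of these bases up to phases.

On input $x$, Alice measures $J$ and $j$, and measures her qudit in the complex conjugate of basis $x$. For the outcome $a=(J,j,i)$, let
$$P_{a|x}=V_J\Big(\sum_kk_j|i_x\rangle\langle i_x|k_j^\dagger\otimes|k\rangle\langle k|\otimes\mathbb 1_m\Big)V_J^\dagger .$$
The noiseless component of $\Omega$ has weight $(1-\xi)^2\ge1-\varepsilon$, and it passes the test with certainty.

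For $x\ne x'$ we have $\|P_{a|x}P_{a'|x'}\|\le q^{-1/2}$. This follows from unbiasedness if $J=J'$, and from Lemma 3(a) otherwise. The norm of a sum of projectors equals the norm of the block matrix of their pairwise products. So, for any choice of outcomes $a_x$,
$$\Big\|\sum_xP_{a_x|x}\Big\|\le1+q\cdot q^{-1/2}.$$
Every LHS assemblage therefore scores at most $(1+\sqrt q)/(q+1)\le\varepsilon$. This proves (b).

*The classical model.* The hidden variable has two branches.

1. With probability $1-\xi$, draw a uniform $J$ and the hidden variable of Sec. IV A. Label $a$ holds the state $\mathcal V_J(\varrho_a)$.
2. With probability $\xi$, the labels hold independent Haar states on $\mathbb C^D$.

The mean state of every label is $\Omega_B$, so the interventional data are correct.

Fix any POVM $\{M_a\}$. For each $J$, its diagonal blocks $\{M_{a,J}\}_a$ form a POVM for $\rho$, with probabilities $p_{a,J}$. Put $p_a=\mathbb E_Jp_{a,J}$. We must reproduce the operators
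$$(1-\xi)\,\mathbb E_J\mathcal V_J(\sigma(M_{a,J}))+\xi p_a\pi_D .$$

In the first branch, Alice will use a response from Lemma 2. Let $\xi R_a$ be the remainder that the second branch must supply. Its traces automatically satisfy $\sum_a\mathrm{tr}R_a=1$. By Lemma 1, it suffices to show that
$$X_a:=2R_a-(\mathrm{tr}R_a)\pi_D\in Z_D\quad\text{for every }a.\tag{16}$$

*Case 1: $p_a\le1/2$ for all $a$.* Alice uses Lemma 2(i) for each $J$. On failure, she outputs an independent label drawn from $(p_a)$. Then
$$R_a=p_a\pi_D+\beta\,\mathbb E_Jp_{a,J}\mathcal V_J(\tau_{a,J})-\beta p_a\,\mathbb E_J\mathcal V_J(\tau'_{a,J}),$$
which has trace $p_a$. By (11), the operators
$$B_a=\mathbb E_Jp_{a,J}\big[\gamma\mathcal V_J(\tau_{a,J})+(1-\gamma)\pi_D\big],$$
$$B'_a=\tfrac12\mathbb E_J\big[\gamma\mathcal V_J(\tau'_{a,J})+(1-\gamma)\pi_D\big]$$
lie in $Z_D$, and hence so does $\pi_D-B_a'$. Since $\gamma=4\beta$,
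$$X_a=\tfrac12B_a+p_a(\pi_D-B_a').$$
The two coefficients sum to at most one and $0\in Z_D$, so (16) holds.

*Case 2: $p_o>1/2$ for some label $o$.* Alice uses Lemma 2(ii), with this same $o$ for every $J$. For $a\ne o$,
$$R_a=\mathbb E_Jp_{a,J}\big[\pi_D+\beta\mathcal V_J(\tau_{a,J})\big],$$
$$X_a=\mathbb E_Jp_{a,J}\big[(1-\beta)\pi_D+2\beta\mathcal V_J(\tau_{a,J})\big].$$
This has the form (11), with $c_J=(1+\beta)p_{a,J}$ and $\gamma'=2\beta/(1+\beta)$. The mean of $c_J$ is at most $(1+\beta)/2\le3/4$. For the label $o$,
$$\pi_D-X_o=\mathbb E_J(1-p_{o,J})\big[(1-\beta)\pi_D+2\beta\mathcal V_J(\tau_{o,J})\big].$$
This lies in $Z_D$ for the same reason, and hence so does $X_o$.

Thus (16) holds in both cases. The distribution of the hidden variable does not depend on the POVM, so one model serves all settings. This proves (a).

Finally, Proposition 1 gives $v_2(\Omega)=1$. The state $\Omega_v$ scores at least $v(1-\varepsilon)$, which gives the bound on $v_S$. ∎

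## V. Two settings without interventions

We now turn to the other gain reported in Ref. [3]. With two settings, two outcomes for Alice and a classical node $B$, observational data admit no quantum violation [13]. With a quantum node $B$, they do. Let
$$W_x=\begin{pmatrix}1/2&(-1)^x\\(-1)^x&-1\end{pmatrix},\qquad x=0,1 .$$
Each of $W_0$, $W_1$ and $W_0+W_1$ has largest eigenvalue $1$. The observational part of (1) therefore implies
$$\mathrm{tr}[W_0\sigma_{0|0}]+\mathrm{tr}[W_1\sigma_{0|1}]\le1 .\tag{17}$$
Take the state $(2|00\rangle+|11\rangle)/\sqrt5$, and let $M_{0|x}$ project onto $(2|0\rangle+(-1)^x|1\rangle)/\sqrt5$. Bob's unnormalized vector is $(4|0\rangle+(-1)^x|1\rangle)/5$, and the left side of (17) equals $6/5$.

As in Hardy's paradox [14], maximally entangled states fail here.

**Proposition 4.** *An observational assemblage with two settings and any number of outcomes is classical if and only if, for each $a$, there is an operator $\tau_a$ with*
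$$0\le\tau_a\le\sigma_{a|0},\qquad\tau_a\le\sigma_{a|1},\qquad\mathrm{tr}[\sigma_{a|0}+\sigma_{a|1}-\tau_a]\le1.\tag{18}$$
*A pure state can violate this condition if and only if its nonzero Schmidt coefficients are not all equal.*

*Proof.* For necessity, take $\tau_a=\mathbb E[\varrho_a;A_0=A_1=a]$.

For sufficiency, note that at most one label has $t=\mathrm{tr}[\sigma_{a|0}+\sigma_{a|1}]-1>0$. Scale its $\tau_a$ down to trace $t$, and set all other $\tau_a$ to zero. If there is no such label, put $t=0$ and set every $\tau_a$ to zero.

The numbers $p'_{a|x}=\mathrm{tr}[\sigma_{a|x}-\tau_a]$ sum to $1-t$ for each $x$, and they satisfy $p'_{a|0}+p'_{a|1}\le1-t$. By the weighted Hall theorem, they have a coupling supported on $A_0\ne A_1$. On these events, let $\varrho_{A_x}$ be proportional to $\sigma_{A_x|x}-\tau_{A_x}$. With the remaining probability $t$, both responses equal the exceptional label, which holds $\tau_a/t$. This is a classical model.

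Suppose a pure state has $d$ equal nonzero Schmidt coefficients. For identity channels, $\sigma_{a|0}=E/d$ and $\sigma_{a|1}=F/d$, where $E,F$ are effects on $\mathbb C^d$. If they are projectors, take $d\tau_a$ to be the projector onto the intersection of their ranges. Its rank is at least $\mathrm{tr}E+\mathrm{tr}F-d$, so (18) holds. Every pair of effects is a mixture of pairs of projectors, and condition (18) is convex. So there is no violation.

Otherwise, let $\mu_0>\mu_1>0$ be two eigenvalues of $\rho_B$, with Schmidt vectors labeled $0$ and $1$. Fix $0<\alpha<\pi/4$. Let $M_{0|x}$ project onto the span of $\cos\alpha|0\rangle+(-1)^x\sin\alpha|1\rangle$ and all the other Schmidt vectors.

The supports of $\sigma_{0|0}$ and $\sigma_{0|1}$ intersect only in the span of those other vectors. Hence any $\tau_0\geq0$ below both has trace at most $1-\mu_0-\mu_1$. It follows that
$$\mathrm{tr}[\sigma_{0|0}+\sigma_{0|1}-\tau_0]\ge1+(\mu_0-\mu_1)\cos2\alpha>1 ,$$
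which violates (18). ∎

## VI. Discussion

Interventions recover all of two-outcome steering. Up to a factor of two in visibility, they recover no more. Proposition 3 shows that what they miss can be a nearly perfect violation of an ordinary steering inequality. No choice of settings, outcomes, channels or hybrid witness avoids this limitation, because the states themselves have a classical model. On the other hand, interventions are not needed to reach two settings, and among entangled pure states only the maximally entangled ones require them there.

Several questions remain. Our main construction uses random isometries in very large dimension, and we do not know how fast $v_I/v_S$ can grow with the dimension. We also do not know whether the constant $1/2$ in Proposition 1 is optimal. Our smallest example of steering missed by interventions has dimension $3\times4$, and it would be interesting to know whether one exists for two qubits.

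## References

[1] H. M. Wiseman, S. J. Jones and A. C. Doherty, Phys. Rev. Lett. **98**, 140402 (2007).

[2] R. V. Nery, M. M. Taddei, R. Chaves and L. Aolita, *Quantum steering beyond instrumental causal networks*, arXiv:1712.08624.

[3] D. Poderini, R. Nery, G. Moreno, S. Zamora, P. Lauand and R. Chaves, *Observational-Interventional Bell Inequalities*, arXiv:2404.05015.

[4] C. Vieira, C. de Gois, P. Lauand, L. E. A. Porto, S. Designolle and M. T. Quintino, *Can outcome communication explain Bell nonlocality?*, arXiv:2510.12886.

[5] H. C. Nguyen and O. Gühne, *Some quantum measurements with three outcomes can reveal nonclassicality where all two-outcome measurements fail to do so*, arXiv:2001.03514.

[6] K. C. Border, Econometrica **59**, 1175 (1991).

[7] Y. Song, F. R. Guo, K. C. G. Chan and T. S. Richardson, *The Categorical Instrumental Variable Model: Characterization, Partial Identification, and Statistical Inference*, arXiv:2405.09510.

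[8] M. L. Almeida, S. Pironio, J. Barrett, G. Tóth and A. Acín, Phys. Rev. Lett. **99**, 040403 (2007).

[9] A. Ambainis, M. Mosca, A. Tapp and R. de Wolf, *Private quantum channels*, Proc. FOCS (2000).

[10] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[11] C. Borell, Ark. Mat. **12**, 239 (1974).

[12] M. Marciniak, A. Rutkowski, Z. Yin, M. Horodecki and R. Horodecki, Phys. Rev. Lett. **115**, 170401 (2015).

[13] T. Van Himbeeck, J. B. Brask, S. Pironio, R. Ramanathan, A. B. Sainz and E. Wolfe, Quantum **3**, 186 (2019).

[14] L. Hardy, Phys. Rev. Lett. **71**, 1665 (1993).

[15] G. M. D'Ariano, P. Lo Presti and P. Perinotti, J. Phys. A **38**, 5979 (2005).

## Appendix A: Proof of Proposition 2

Every POVM on $\mathbb C^d$ is a finite mixture of POVMs with at most $d^2$ nonzero effects [15]. Decompose the given family in this way. Take an LHS distribution $\nu$ of $\rho$ for the two-outcome measurements defined by all the resulting effects.

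The hidden variable is one state $\varrho\sim\nu$, together with independent bits $z_a$ of mean $\eta$. Label $a$ holds $\varrho$ if $z_a=1$, and $|\emptyset\rangle\langle\emptyset|$ otherwise. This reproduces the interventional data.

Fix one of the POVMs and discard the labels with $p_a=p(M_a)=0$. If only one label remains, Alice outputs it. Otherwise write $\sigma(M_a)=\mathbb E[g_a(\varrho)\varrho]$ with $0\le g_a\le1$, and let $o$ be a most likely label. For fixed $\varrho$, put
$$h_a=vg_a+(1-v)p_a,\qquad H=\sum_ah_a\le d^2,\qquad c=\eta(p_o-h_o).$$
Define $w(a,1)=\eta h_a$ and
$$w(o,0)=p_o(1-\eta H)-c,\qquad w(a,0)=p_a(1-\eta H)+\frac{c\,p_a}{1-p_o}\quad(a\ne o).$$
These numbers sum to one. Since $-\eta(1-p_o)\le c\le\eta p_o$ and $\eta(H+1)\le1/2$, we have $w(a,0)\ge p_a/2$.

Averaging over $\varrho$ gives $\mathbb E\,w(a,0)=(1-\eta)p_a$ and
$$\mathbb E[w(a,1)\varrho]=\eta\,[v\sigma(M_a)+(1-v)p_a\rho_B].$$
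So these weights reproduce $(\rho_v)^\eta$, and it remains to check (3) for each $\varrho$.

Let $S=\{a:1\in T_a\}$ and $T=\{a:0\in T_a\}$. If these sets intersect, the right side of (3) is one. Assume that they are disjoint.

If $T$ is empty and $s=|S|\ge1$, the left side of (3) is at most
$$\eta\,[s-(1-v)(s-1)]\le s\eta-\binom s2\eta^2\le1-(1-\eta)^s ,$$
as required.

If $T$ is nonempty, it suffices to show that the weight omitted from the left side of (3) is at least $\eta^{|T|}$. There are three cases.

- If $T=\{o\}$, the omitted weight is at least $\eta p_o+(1-p_o)(1-\eta H)\ge\eta$.
- If $T=\{a\}$ with $a\ne o$, it is at least $(1-p_a)/2\ge1/4\ge\eta$.
- If $|T|\ge2$, put $p_T=\sum_Tp_a$. The omitted weight is at least $\eta(1-v)p_T+(1-p_T)/2\ge\eta^2$.

This proves the first claim. Since $(\rho_v)^\eta=(\rho^\eta)_v$, combining it with Proposition 1 gives, for every state and every $\eta>0$,
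$$[1-(2d^2+2)\eta]\,v_2(\rho)\le v_I(\rho^\eta)\le v_2(\rho).$$
The limit follows. ∎
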